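# Minimax-Optimal Tail Bounds for Every Bounded-Loss Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-distortion theory gives two kinds of guarantees for learning algorithms. Bounds in expectation involve only the data distribution, whereas tail bounds at level $\delta$ involve every distribution within relative entropy $\log(1/\delta)$ of it. For a fixed algorithm the two can be far apart. We determine how far apart they are for the best algorithm. For every distribution-free learning problem with loss in $[0,1]$, the minimax $(1-\delta)$-quantile of the excess risk equals the minimax expected excess risk plus Le Cam's two-point bound, up to universal constants and an additive $\log(1/\delta)/n$. No uniform convergence, convexity or stability is assumed, and fast rates are preserved. In particular, confidence costs an additive $O(\log(1/\delta)/\epsilon^2)$ samples, where the classical reduction pays a factor $\log(1/\delta)$. The bound is attained by a black-box procedure that calls a given learner $O(\log(1/\delta))$ times. The proof shows that (i) the Bayesian bootstrap converts any guarantee in expectation into a leave-one-out guarantee on every dataset, and (ii) such a guarantee survives an arbitrary change of measure.

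## 1. Introduction

A learning problem, in the general setting of Vapnik (1998), consists of a data space $\mathcal Z$, a hypothesis class $\mathcal W$ and a loss $\ell:\mathcal Z\times\mathcal W\to[0,1]$. An algorithm receives a dataset $S=(Z_1,\dots,Z_n)$, drawn i.i.d. from an unknown distribution $\mu$. It returns $W\in\mathcal W$ and is charged the *excess risk*

$$\mathcal E_\mu(W):=\mathcal L_\mu(W)-\inf_{w\in\mathcal W}\mathcal L_\mu(w),\qquad \mathcal L_\mu(w):=\mathbb E_{Z\sim\mu}[\ell(Z,w)].$$

One may grade the algorithm by the mean of this random variable or by its $(1-\delta)$-quantile. Write $\mathfrak m_n$ and $\mathfrak q_n(\delta)$ for the two minimax values. The mean is usually much easier to control, but a user who trains once needs the quantile. Three lines of work address the passage from one to the other.

The first is information-theoretic. The mutual information between $S$ and $W$ bounds the expected generalization gap (Russo and Zou, 2016; Xu and Raginsky, 2017), as do its conditional versions (Steinke and Zakynthinou, 2020; Hanneke and Wang, 2026). Sefidgaran, Gohari, Richard and Şimşekli (2022), whose work is our starting point, interpreted these quantities as compression rates. They proved a tail bound of order $\sqrt{(R+\log(1/\delta))/n}$ plus a distortion, where $R$ is the *largest* rate over all laws within relative entropy $\log(1/\delta)$ of the true one. Thus $\delta$ enters twice: additively, and through a complexity term that grows as $\delta$ shrinks. For a fixed algorithm the second effect is real, since low information or optimal expected risk can coexist with polynomial tails (Bassily et al., 2018; Aden-Ali et al., 2023a). This leaves open whether the effect is a property of learning problems, or only of poorly chosen algorithms.

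The second line is confidence boosting (Haussler et al., 1991; Shalev-Shwartz et al., 2010). One trains on $\log(1/\delta)$ disjoint batches and validates the results. This applies to every problem, but it multiplies the sample size by $\log(1/\delta)$.

The third line avoids that factor by using additional structure. Examples are realizable classification (Hanneke, 2016; Larsen, 2023), uniform stability (Feldman and Vondrák, 2019) and certain exp-concave losses (Puchkin and Zhivotovskiy, 2023). The results closest to ours start from a worst-case *leave-one-out* guarantee. Aden-Ali et al. (2023b) turn such a guarantee into a tail bound in the realizable case, and Dughmi et al. (2025) do so in the agnostic case. In the agnostic case, however, a leave-one-out guarantee was not known to follow from an ordinary one without a factor of order $1/\epsilon$ in sample size.

In this paper we resolve the question for all problems at once. Let $\omega(r)$ be the excess risk forced by two distributions at squared Le Cam distance $r$ (Definition 1). With $r=\log(1/\delta)/n$ and $\delta\le1/8$, our main result (Theorem 9) is

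$$\mathfrak q_n(\delta)+r\;\asymp\;\mathfrak m_n+\omega(r)+r,\tag{1}$$

with universal constants. Two-point lower bounds are classical (Donoho and Liu, 1991), and Ma et al. (2024) developed them for quantiles and showed them to be tight in several models. Relation (1) says that in distribution-free learning they account for the whole price of confidence, up to the term $r$.

The main step (Theorem 5) is that resampling with the Bayesian bootstrap of Rubin (1981) gives any learner a worst-case leave-one-out guarantee, at the cost of a constant factor. This answers the question of Dughmi et al. (2025), whether PAC and transductive learning are equivalent, for proper learning. It also shows that every problem has a minimax-optimal learner that nearly minimizes the empirical risk and generalizes at the same rate. The corresponding converse of Shalev-Shwartz et al. (2010) evaluates the rate at $n^{1/4}$ in place of $n$.

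Two features of the setting are essential: the algorithm competes with the class from which it chooses, and the family of distributions is closed under reweighting. Proposition 12 shows that (1) fails if either is dropped.

## 2. Preliminaries

### 2.1 Notation and problem setup

Logarithms are natural, and $C$ denotes a universal constant. Algorithms may be randomized. The space $\mathcal Z$ is standard Borel, and all maps that appear are assumed measurable. For $s=(z_1,\dots,z_N)$, let $s_{-i}$ be $s$ without its $i$-th entry, and put

$$\hat{\mathcal L}(s,w):=\frac1N\sum_{i=1}^N\ell(z_i,w),\qquad \hat\Lambda(s):=\inf_w\hat{\mathcal L}(s,w),\qquad \Lambda(\mu):=\inf_w\mathcal L_\mu(w).$$

The generalization gap is $\operatorname{gen}(s,w):=\mathcal L_\mu(w)-\hat{\mathcal L}(s,w)$. The functional $\Lambda$ is concave, and $\mathbb E\hat\Lambda(S)\le\Lambda(\mu)$. We write $D$ for relative entropy, $I$ for mutual information, and $H^2(\mu,\nu):=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

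Fix a collection $\mathfrak C$ of subsets of $\mathcal Z$. A distribution is *admissible* if it is concentrated on a member of $\mathfrak C$, and a dataset is admissible if it lies in one. The agnostic setting is $\mathfrak C=\{\mathcal Z\}$. Realizable classification, proper or improper, is the case where $\mathfrak C$ consists of the graphs of the concepts. With $\mu$ ranging over admissible distributions and $S\sim\mu^{\otimes n}$, define

$$\mathfrak m_n:=\inf_{\mathcal A}\sup_\mu\mathbb E\,\mathcal E_\mu(\mathcal A(S)),\qquad 
\mathfrak q_n(\delta):=\inf\big\{t:\ \exists\mathcal A\ \forall\mu,\ \ \mathbb P(\mathcal E_\mu(\mathcal A(S))>t)\le\delta\big\}.$$

An *$(n,\epsilon)$-learner* uses $n$ samples and has expected excess risk at most $\epsilon$ under every admissible distribution.

### 2.2 Technical background on change of measure and convex order

We use four standard facts.

**(F1)** If $X$ is bounded and $\mathbb E_QX\le t$ whenever $D(Q\|P)\le u$, then $P(X>t)\le e^{-u}$. Otherwise $Q=P(\cdot\mid X>t)$ would violate the hypothesis. This is the form we need of the variational representation of tails in Sefidgaran et al. (2022, Appendix C).

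**(F2)** If $Q$ has marginals $Q_i$, then $\sum_iD(Q_i\|\mu)\le D(Q\|\mu^{\otimes N})$. Moreover, $H^2(\mu,\nu)\le D(\nu\|\mu)$, and Pinsker's inequality gives $|\mathcal L_\nu(w)-\mathcal L_\mu(w)|\le\sqrt{D(\nu\|\mu)/2}$.

**(F3)** The two error probabilities of any test between $\mu^{\otimes n}$ and $\nu^{\otimes n}$ sum to at least $\frac12\big(\int\sqrt{d\mu\,d\nu}\big)^{2n}$ (Tsybakov, 2009, Chapter 2).

**(F4)** Write $V\le_{\rm cx}\Gamma$ if $\mathbb E\phi(V)\le\mathbb E\phi(\Gamma)$ for all convex $\phi$. For integrable variables with equal means, this is equivalent to $\mathbb E(V-t)_+\le\mathbb E(\Gamma-t)_+$ for all $t$ (Shaked and Shanthikumar, 2007, Section 3.A). Suppose that two vectors each have independent coordinates, with $V_i\le_{\rm cx}\Gamma_i$. Replacing one coordinate at a time then gives $\mathbb E\Phi(V)\ge\mathbb E\Phi(\Gamma)$ for every concave Lipschitz $\Phi$.

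## 3. Tail Bounds via the Bayesian Bootstrap

### 3.1 The two-point modulus of a problem

**Definition 1.** A *perturbation* of an admissible $\mu$ is a function $h:\mathcal Z\to[-1,1]$ with $\int h\,d\mu=0$. Put $\mu_\pm:=(1\pm h)\mu$ and

$$G(\mu,h):=\Lambda(\mu)-\tfrac12\Lambda(\mu_+)-\tfrac12\Lambda(\mu_-).$$

The *two-point modulus* $\omega(r)$ is the supremum of $G(\mu,h)$ over all such pairs with $\int h^2d\mu\le r$.

Every hypothesis satisfies

$$\mathcal E_{\mu_+}(w)+\mathcal E_{\mu_-}(w)=2\mathcal E_\mu(w)+2G(\mu,h).\tag{2}$$

Hence $G(\mu,h)$ is the smallest average excess risk that one hypothesis can achieve on $\mu_+$ and $\mu_-$. The modulus is nondecreasing and is constant for $r\ge1$. It satisfies $\omega(r)\le\sqrt r/2$, because $|\mathcal L_{\mu_\pm}-\mathcal L_\mu|\le\frac12\int|h|\,d\mu$. For curved losses it is of order $r$.

The next two lemmas show that $\omega$ grows at most linearly and that it controls the effect of changing the distribution.

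**Lemma 2.** If $0<r\le r'$, then $\omega(r')\le16\,(r'/r)\,\omega(r)$.

**Lemma 3.** For admissible $\mu,\nu$ and every $w$, with $H^2=H^2(\mu,\nu)$,

$$\mathcal E_\nu(w)\le2\mathcal E_\mu(w)+2\omega(6H^2)+4H^2.$$

We abbreviate $\Psi(r):=600(\omega(r)+r)$. By Lemma 2, $\Psi(cr)\le16c\,\Psi(r)$ for $c\ge1$.

### 3.2 Bounds on the expected excess risk

**Definition 4.** Let $\mathcal A$ use $n$ samples, and let $p\in(0,1)$. The *resampled algorithm* $\mathcal A_p$ accepts a dataset $(z_1,\dots,z_N)$ of any length and proceeds as follows.

1. Draw independent counts with $\mathbb P(K_i=k)=p(1-p)^k$ for $k\ge0$.
2. Form a list with $K_i$ copies of each $z_i$, and shuffle it uniformly.
3. Run $\mathcal A$ on the first $n$ entries. If the list is too short, return a fixed hypothesis.

Set

$$a:=\log\frac1{1-p},\qquad\lambda_p:=\frac{a-p}{1+a}.$$

From $p+p^2/2\le a\le p/(1-p)$ we get $0<\lambda_p\le p^2$, and $\lambda_p\ge p^2/4$ when $p\le1/2$. Also, $\lambda_p\to1$ as $p\to1$.

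**Theorem 5.** Let $\mathcal A$ be an $(n,\epsilon)$-learner, let $(1-p)N\ge2pn$, and put

$$\tau:=\frac1{\lambda_p}\Big(\epsilon+\frac4{(1-p)N}\Big).$$

Then every admissible $s\in\mathcal Z^N$ satisfies

$$\frac1N\sum_{i=1}^N\mathbb E\,\ell\big(z_i,\mathcal A_p(s_{-i})\big)\le\hat\Lambda(s)+\tau,\tag{3}$$

$$\mathbb E\,\hat{\mathcal L}\big(s,\mathcal A_p(s)\big)\le\hat\Lambda(s)+\tau.\tag{4}$$

The hypothesis concerns i.i.d. data, while the conclusion holds for each individual dataset.

To state the consequences, let $\mathfrak t_n$ be the *transductive rate*. It is the infimum of those $\tau$ for which some $n$-sample algorithm satisfies (3) on all admissible datasets of length $n+1$. Also define

$$\mathfrak g_n:=\inf_{\mathcal A}\sup_\mu\Big\{\mathbb E\big[\hat{\mathcal L}(S,\mathcal A(S))-\hat\Lambda(S)\big]+\big|\mathbb E\operatorname{gen}(S,\mathcal A(S))\big|\Big\}.$$

This is the best rate that can be certified by adding an optimization error to a generalization bound.

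**Corollary 6.** Let $\tau_n:=36(\mathfrak m_n+6/n)$.

- (i) $\mathfrak m_n\le\mathfrak t_n\le\tau_n$ and $\mathfrak m_n\le\mathfrak g_n\le3\tau_n$.
- (ii) For every admissible $\mu$, with probability at least $1-\delta$, simultaneously for all $w\in\mathcal W$,
$$\operatorname{gen}(S,w)\le\mathcal E_\mu(w)+\tau_n+\sqrt{\log(1/\delta)/(2n)}.$$

Part (ii) is a one-sided uniform convergence statement for the near-optimal hypotheses. It holds even when uniform convergence over $\mathcal W$ fails.

### 3.3 Tail bounds on the excess risk

By (F1), a tail bound follows from accuracy under every law in a relative-entropy ball. These laws need not be products, so an $(n,\epsilon)$-learner promises nothing under them. Its resampled version does.

**Theorem 7.** In the setting of Theorem 5, let $J$ be uniform on $\{1,\dots,N\}$ and independent of $S$, and let $W=\mathcal A_p(S_{-J})$. Let $\mu$ be admissible, and let $S$ have any law $Q$ with $D(Q\|\mu^{\otimes N})\le u$, where $u>0$. Then, with $r=u/(pN)$,

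$$\mathbb E_Q\,\mathcal E_\mu(W)\le\min\big\{\tau+\sqrt{2r},\ 2\tau+\Psi(r)\big\}.$$

For a convex loss, Theorem 7 and (F1) already give a tail bound for the averaged hypothesis $\mathbb E[W\mid S]$, at all confidence levels simultaneously. In general one hypothesis must be selected. The cost of selection is a compression rate, and the same modulus prices it.

**Proposition 8.** Let $\mu$ be admissible, let $S\sim Q$ have length $N$, and let $W$ be the output of any algorithm. Suppose that $D(Q\|\mu^{\otimes N})+I(S;W)\le Nr$ for some $r>0$, and that $\mathbb E_Q[\hat{\mathcal L}(S,W)-\hat{\mathcal L}(S,w')]\le\tau$ for a fixed $w'$. Then

$$\mathbb E_Q\,\mathcal E_\mu(W)\le\min\big\{\mathcal E_\mu(w')+\tau+\sqrt{2r},\ \ 4\mathcal E_\mu(w')+2\tau+\Psi(r)\big\}.\tag{5}$$

The first term in the minimum is the usual information-theoretic bound. The second replaces its square root by the modulus of the problem.

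Our *reduction*, with parameters $(p,k)$, splits the data into two parts of $N$ points each. It draws $k$ independent candidates $\mathcal A_p(S_{-J})$ from the first part. It then returns the candidate with the smallest empirical risk on the second part.

**Theorem 9 (main result).** There is a universal $C$ such that, for every learning problem, every $n\ge1$ and every $\delta\in(0,1/8]$, with $r=\log(1/\delta)/n$,

$$\frac1C\big(\mathfrak m_n+\omega(r)\big)-\frac1n\;\le\;\mathfrak q_n(\delta)\;\le\;C\big(\mathfrak m_n+\omega(r)+r\big).$$

Moreover, $\mathfrak q_n(\delta)\ge\omega(r)/192$. Given any $(n,\epsilon)$-learner, the reduction with $N=\lfloor n/2\rfloor$, $p=1/7$ and $k=\lceil\log(3/\delta)\rceil$ attains the upper bound with $\epsilon$ in place of $\mathfrak m_n$.

The reduction needs to know neither $\epsilon$ nor $\omega$.

The additive terms are usually superfluous. Suppose $\omega(1)\ge\kappa>0$, so that some pair of distributions is in conflict by $\kappa$. Lemma 2 gives $\min\{r,1\}\le16\,\omega(r)/\kappa$, and therefore

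$$\mathfrak q_n(\delta)\asymp\mathfrak m_n+\omega\big(\log(1/\delta)/n\big)$$

with constants depending only on $\kappa$. In realizable problems $\omega\equiv0$, and we recover the bound $C(\mathfrak m_n+\log(1/\delta)/n)$ known from Aden-Ali et al. (2023b).

At slow rates the leading constant can be brought arbitrarily close to one.

**Corollary 10 (additive sample complexity).** For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. For every problem, $\epsilon\in(0,1]$ and $\delta\le1/8$, if $\mathfrak m_n\le\epsilon$, then

$$\mathfrak q_{n'}(\delta)\le(1+\eta)\epsilon\qquad\text{for all } n'\ge C_\eta\Big(n+\frac{\log(1/\delta)}{\epsilon^2}\Big).$$

The next corollary illustrates the fast-rate regime.

**Corollary 11 (exp-concave losses).** Let $\mathcal W\subset\mathbb R^d$ be compact and convex. Suppose that $w\mapsto e^{-\alpha\ell(z,w)}$ is concave for every $z$, where $0<\alpha\le1$. Then, for $\delta\le1/8$,

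$$\mathfrak q_n(\delta)\le C\,\frac{d+\log(1/\delta)}{\alpha n}.$$

Mehta (2017) obtained the numerators $d\log(1/\delta)$ and $d\log n+\log(1/\delta)$ under regularity assumptions. Puchkin and Zhivotovskiy (2023) obtained $d+\log(1/\delta)$ under an additional condition on local norms. Corollary 11 needs no smoothness, Lipschitz or norm condition.

Finally, the scope of Theorem 9 cannot be enlarged in either of two natural ways.

**Proposition 12.** For every integer $\kappa\ge1$ there are a loss, an $n$, an $\epsilon>0$ and a $\delta\le1/8$ with

$$\mathfrak m_n\le\epsilon\qquad\text{and}\qquad\mathfrak q_{\kappa n}(\delta)\ge\kappa\Big(\epsilon+\sqrt{\log(1/\delta)/n}\Big)$$

in each of the following modified settings:

- (i) all distributions are allowed, but the excess risk is measured against a subclass of $\mathcal W$;
- (ii) the excess risk is measured against $\mathcal W$, but $\mu$ ranges over a family that is not closed under reweighting.

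## 4. Proof Outline

### 4.1 Leave-one-out bounds via convex order

A bootstrap sample is i.i.d. from the empirical distribution, so a learner trained on it nearly minimizes the empirical risk. This does not bound the loss on the points it did not see. The learner might do badly on them and compensate by overfitting the points it saw. The direct remedy is to show it only an $\epsilon$-fraction of the data, which costs a factor $1/\epsilon$ in sample size.

We instead give each point a hidden exponential weight $\Gamma_i$ and sample in proportion to these weights. The learner must then compete with a benchmark that knows the weights, and this benchmark overfits too. The learner knows only the posterior means $p(1+K_i)$, which are less dispersed than the weights. The next lemma shows that enough dispersion is left over to split off the unseen points.

**Lemma 13.** Let $K$ be distributed as in Definition 4, and let $\Gamma$ be exponential with mean one. Let $O$ be either $\mathbf 1\{K=0\}/p$ or the constant $1$. Then

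$$p(1+K)=\lambda_pO+(1-\lambda_p)V,$$

where $V$ is a nonnegative function of $K$ and $V\le_{\rm cx}\Gamma$.

Whatever the learner gains by overfitting the weights $V$, the benchmark gains at least as much on $\Gamma$. What remains is a bound on the loss weighted by $O$, which is Theorem 5.

### 4.2 Tail bounds via change of measure

Inequality (3) holds for every dataset, and hence under every law $Q$. The resampled algorithm ignores a constant fraction of the data. These ignored points share a total relative entropy of at most $D(Q\|\mu^{\otimes N})$, so a typical one has a conditional law $\nu$ close to $\mu$. This reduces the $N$-letter ball of Sefidgaran et al. (2022) to a single-letter one, where the modulus applies.

**Lemma 14.** Let $\mu$ be admissible, and let $(\nu,W)$ be a random pair consisting of an admissible distribution and a hypothesis. Suppose that $\mathbb ED(\nu\|\mu)\le r$ for some $r>0$, and that $\mathbb E\mathcal L_\nu(W)\le\mathbb E\mathcal L_\nu(w')+\tau$ for a fixed $w'$. Then $\mathbb E\,\mathcal E_\mu(W)$ is at most the right side of (5).

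Aggregating over overlapping resamples goes back to Breiman (1996), and it has been used for optimal tails by Larsen (2023) and Minsker (2022). That an average of hold-out estimates concentrates as well as a single one is an idea of Blum et al. (1999). To our knowledge, the comparison in Lemma 13 and its use here are new.

## 5. Conclusion

In distribution-free learning with a bounded loss, complexity and confidence contribute separately to the minimax risk. Any worst-case bound on the expected excess risk, whether obtained by compression, information or stability, yields a tail bound after resampling, with the optimal dependence on $\delta$ up to an additive $\log(1/\delta)/n$.

Several questions remain: (i) what replaces the term $r$ for unbounded losses such as the logarithmic loss; (ii) which improper agnostic problems escape Proposition 12; (iii) whether $\mathfrak m_n$ and $\omega$ can be localized around the true distribution; and (iv) what the sharp constants are.

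## Appendix A. Proofs

The proofs follow the order of the statements. Lemmas 13 and 14 are used before they are proved. The former is self-contained, and the latter relies only on Lemmas 2 and 3.

### A.1 Proof of Lemma 2

Fix $(\mu,h)$ with $\int h^2d\mu\le r'$, and put $\eta=r/r'\le1$. The function $\phi(t)=\Lambda((1+th)\mu)$ is concave and Lipschitz on $[-1,1]$. Let $\sigma=-\phi''$, a finite measure on $(-1,1)$, and let $d(t)=1-|t|$. For $0\le v\le d(t)$,

$$\phi(t)-\tfrac12\phi(t+v)-\tfrac12\phi(t-v)=\tfrac12\int(v-|x-t|)_+\,\sigma(dx).\tag{6}$$

In particular, $G(\mu,h)=\frac12\int d(x)\,\sigma(dx)$.

For $|t|<1$, take $v(t)=\min\{d(t),\sqrt{\eta d(t)}\}$. The left side of (6) is then $G(\mu_t,h_t)$, where $\mu_t=(1+th)\mu$ and $h_t=v(t)h/(1+th)$. Since $1+th\ge d(t)$, we have

$$|h_t|\le1,\qquad\int h_t\,d\mu_t=0,\qquad\int h_t^2\,d\mu_t\le\frac{v(t)^2r'}{d(t)}\le r.$$

So (6) is at most $\omega(r)$.

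We claim that for every $x\in(-1,1)$,

$$\int_{-1}^1(v(t)-|x-t|)_+\,dt\ge\eta\,d(x)/8.\tag{7}$$

- If $d(x)\ge\eta$, consider $t$ with $|t-x|\le v(x)/4$. There $d(t)\ge\frac34d(x)$, so $v(t)\ge\frac34v(x)$ and the integrand is at least $v(x)/2$. The integral is therefore at least $v(x)^2/4=\eta d(x)/4$.
- If $d(x)<\eta$, consider $t$ on the same side of zero as $x$, with $d(t)\in[3\eta/4,\eta]$. There $v(t)=d(t)$, and the integrand equals $\min\{d(x),2d(t)-d(x)\}\ge d(x)/2$. These $t$ fill an interval of length $\eta/4$.

This proves (7). Integrating (6) over $t$ now gives $\eta\,G(\mu,h)/8\le2\omega(r)$. ∎

### A.2 Proof of Lemma 3

Let $f$ and $g$ be densities of $\mu$ and $\nu$ with respect to a common measure. On $\{f>0\}$, put $h_0=\min\{g/f-1,1\}$. Then $\nu-(1+h_0)\mu$ is a positive measure with density $(g-2f)_+$. Call its mass $\rho$, so that $\int h_0\,d\mu=-\rho$. Pointwise,

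$$(g-2f)_+\le2(\sqrt g-\sqrt f)^2,\qquad h_0^2f\le(1+\sqrt2)^2(\sqrt g-\sqrt f)^2.$$

The first inequality follows from $(\sqrt g-2\sqrt f)^2\ge0$. For the second, treat $g\le2f$ and $g>2f$ separately. Hence $\rho\le2H^2$ and $\int h_0^2\,d\mu\le6H^2$.

Multiply the negative part of $h_0$ by a constant in $[0,1]$ so that the resulting function $h$ has mean zero. Then $h$ is a perturbation of $\mu$, with $\int h^2d\mu\le6H^2$ and $\int|h-h_0|\,d\mu=\rho$. The signed measure $\nu-(1+h)\mu$ therefore has total absolute mass at most $2\rho$.

Now $\mathcal E_\nu(w)=\sup_{w'}\int(\ell(\cdot,w)-\ell(\cdot,w'))\,d\nu$, and the integrands lie in $[-1,1]$. Thus $\mathcal E_\nu(w)\le\mathcal E_{(1+h)\mu}(w)+4H^2$. Since excess risks are nonnegative, (2) gives $\mathcal E_{(1+h)\mu}(w)\le2\mathcal E_\mu(w)+2\omega(6H^2)$. ∎

### A.3 Proof of Theorem 5

Put $\beta=(1-p)/p$, so that $\beta N\ge2n$. Let $\Gamma_1,\dots,\Gamma_N$ be independent exponential variables with mean one. Given $\Gamma$, let the $K_i$ be independent Poisson variables with means $\beta\Gamma_i$. Then $K$ has the law in Definition 4, and $\mathbb E[\Gamma_i\mid K]=p(1+K_i)$.

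Let $W=\mathcal A_p(s)$ be computed with these counts. Write

$$\ell_i=\ell(z_i,W),\qquad T=\sum_i\Gamma_i,\qquad M=\sum_iK_i,\qquad\Phi(x)=\inf_w\sum_ix_i\,\ell(z_i,w).$$

The function $\Phi$ is concave and Lipschitz.

Given $\Gamma$ and $M$, the shuffled list is an i.i.d. sample from the admissible distribution $T^{-1}\sum_i\Gamma_i\delta_{z_i}$. The guarantee of $\mathcal A$ therefore gives

$$\mathbb E\sum_i\Gamma_i\ell_i\le\mathbb E\Phi(\Gamma)+\epsilon\,\mathbb ET+\mathbb E[T\mathbf 1\{M<n\}].$$

We have $\mathbb ET=N$. On $\{M<n\}$, we have $\mathbb E[T\mid K]=p(N+M)\le N$. The variable $M$ has mean $\beta N\ge2n$ and variance $\beta(1+\beta)N$, so Chebyshev's inequality gives $\mathbb P(M<n)\le4/((1-p)N)$. Finally, $W$ is conditionally independent of $\Gamma$ given $K$. Together these facts yield

$$\mathbb E\sum_ip(1+K_i)\,\ell_i\le\mathbb E\Phi(\Gamma)+N\lambda_p\tau.\tag{8}$$

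Apply Lemma 13 in each coordinate. Always $\sum_iV_i\ell_i\ge\Phi(V)$, and $\mathbb E\Phi(V)\ge\mathbb E\Phi(\Gamma)$ by (F4). So the left side of (8) is at least

$$\lambda_p\,\mathbb E\sum_iO_i\ell_i+(1-\lambda_p)\,\mathbb E\Phi(\Gamma).$$

Rearranging and using Jensen's inequality,

$$\mathbb E\sum_iO_i\ell_i\le\mathbb E\Phi(\Gamma)+N\tau\le\Phi(1,\dots,1)+N\tau=N(\hat\Lambda(s)+\tau).$$

The choice $O_i=1$ gives (4). For the choice $O_i=\mathbf 1\{K_i=0\}/p$,

$$\mathbb E[O_i\ell_i]=\mathbb E[\ell_i\mid K_i=0]=\mathbb E\,\ell(z_i,\mathcal A_p(s_{-i})),$$

which gives (3). ∎

Averaging (3) over $S\sim\mu^{\otimes N}$, we record for later use that

$$\Lambda(\mu)\le\mathbb E\,\mathcal L_\mu(\mathcal A_p(S_{-N}))\le\mathbb E\hat\Lambda(S)+\tau\le\Lambda(\mu)+\tau.\tag{9}$$

### A.4 Proof of Corollary 6

The averaging that led to (9) shows $\mathfrak m_n\le\mathfrak t_n$. The inequality $\mathfrak m_n\le\mathfrak g_n$ follows from $\mathbb E\hat\Lambda(S)\le\Lambda(\mu)$ and the identity

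$$\mathcal E_\mu(w)=\operatorname{gen}(S,w)+[\hat{\mathcal L}(S,w)-\hat\Lambda(S)]+[\hat\Lambda(S)-\Lambda(\mu)].\tag{10}$$

Take an $(n,\epsilon)$-learner with $\epsilon>\mathfrak m_n$, and let $p=1/3$ and $\bar\tau=36(\epsilon+6/n)$. Theorem 5 applies with $N=n$ and with $N=n+1$, and in both cases $\tau\le\bar\tau$. Let $S\sim\mu^{\otimes n}$ and $W=\mathcal A_p(S)$.

- The case $N=n+1$ gives $\mathfrak t_n\le\bar\tau$. By (9), it also gives $\mathbb E\,\mathcal E_\mu(W)\le\bar\tau$.
- The case $N=n$ shows, by (4), that the first bracket in (10) has mean in $[0,\bar\tau]$ at $w=W$. By (9), the second bracket has mean in $[-\bar\tau,0]$.

Hence $|\mathbb E\operatorname{gen}(S,W)|\le2\bar\tau$ and $\mathfrak g_n\le3\bar\tau$. Letting $\epsilon\downarrow\mathfrak m_n$ proves (i), and also shows that $\Lambda(\mu)-\mathbb E\hat\Lambda(S)\le\tau_n$.

By (10), $\operatorname{gen}(S,w)\le\mathcal E_\mu(w)+\Lambda(\mu)-\hat\Lambda(S)$ for all $w$. Changing one data point changes $\hat\Lambda(S)$ by at most $1/n$, so McDiarmid's inequality gives (ii). ∎

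### A.5 Proof of Theorem 7

Since $Q\ll\mu^{\otimes N}$, the dataset is almost surely admissible. Generate $W$ from counts $K$ with $K_J=0$, and let $B=\{i:K_i>0\}$. The pair $(J,K)$ is independent of $S$.

For an index set $b$ and $i\notin b$, let $\nu_{i,b}$ be the conditional law under $Q$ of $Z_i$ given $(Z_j)_{j\in b}$. Put $\nu=\nu_{J,B}$, which is almost surely admissible.

The output depends on $S$ only through the points indexed by $B$. Hence $\nu$ is the conditional law of $Z_J$ given $J$, $K$, those points and $W$. By (3), for every fixed $w'$,

$$\mathbb E\mathcal L_\nu(W)=\mathbb E_Q\,\ell(Z_J,W)\le\mathbb E_Q\hat{\mathcal L}(S,w')+\tau=\mathbb E\mathcal L_\nu(w')+\tau.$$

For fixed $b$, (F2) applied conditionally, followed by the chain rule, gives

$$\sum_{i\notin b}\mathbb E_QD(\nu_{i,b}\|\mu)\le D(Q\|\mu^{\otimes N})\le u.$$

Let $\pi$ be the law of a random set that contains each index independently with probability $1-p$. For $i\notin b$ we have $\mathbb P(J=i,B=b)=\pi(b)/(pN)$. Therefore $\mathbb ED(\nu\|\mu)\le u/(pN)$.

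Apply Lemma 14 and take the infimum over $w'$. ∎

### A.6 Proof of Proposition 8

Let $J$ be an independent uniform index, and let $\nu$ be the conditional law of $Z_J$ given $W$. Then

$$\mathbb E[\mathcal L_\nu(W)-\mathcal L_\nu(w')]=\mathbb E_Q[\hat{\mathcal L}(S,W)-\hat{\mathcal L}(S,w')]\le\tau.$$

By convexity of relative entropy and (F2),

$$N\,\mathbb ED(\nu\|\mu)\le\mathbb ED(Q_{S|W}\|\mu^{\otimes N})=D(Q\|\mu^{\otimes N})+I(S;W)\le Nr.$$

Apply Lemma 14. ∎

### A.7 Proof of Theorem 9

**Upper bound.** We may assume $r\le1$, since the excess risk never exceeds one. Then $n\ge3$ and $N\ge n/3$. Theorem 5 applies with $p=1/7$, and $\tau\le196(\epsilon+5/N)$.

Put $u=\log(3/\delta)$. Let $S$ be the first part of the data, and let

$$X=\mathbb E[\mathcal E_\mu(\mathcal A_p(S_{-J}))\mid S].$$

Each of the following statements fails with probability at most $\delta/3$.

1. $X\le2\tau+\Psi(7u/N)$. This follows from Theorem 7 and (F1).
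2. The best candidate $w'$ satisfies $\mathcal E_\mu(w')\le3X$. Given $S$, the candidates are independent, and by Markov's inequality each violates this bound with probability at most $1/3$. Moreover, $3^{-k}\le e^{-u}$.
3. The selected candidate $W$ satisfies $\mathcal E_\mu(W)\le4\mathcal E_\mu(w')+\Psi(2u/N)$. To see this, condition on the candidates. Under any law of the second part, its mutual information with $W$ is at most $\log k\le u$, and the empirical risk of $W$ on it is at most that of $w'$. Now use Proposition 8 with $\tau=0$, and then (F1).

Thus, with probability at least $1-\delta$,

$$\mathcal E_\mu(W)\le24\tau+13\,\Psi(7u/N).$$

Since $1/N\le u/N\le6r$, Lemma 2 bounds the right side by $C(\epsilon+\omega(r)+r)$. Let $\epsilon\downarrow\mathfrak m_n$.

**Lower bound by the modulus.** Let $r_0=\min\{r,1\}/12$, and fix $(\mu,h)$ with $\int h^2d\mu\le r_0$. Suppose that for some $t<G(\mu,h)$, an algorithm has excess risk at most $t$ with probability at least $1-\delta$ under both $\mu_+$ and $\mu_-$.

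By (2), no hypothesis has excess risk at most $t$ for both distributions. We therefore obtain a test whose errors sum to at most $2\delta$. However,

$$\int\sqrt{d\mu_+d\mu_-}=\int\sqrt{1-h^2}\,d\mu\ge1-r_0>e^{-2r_0}.$$

By (F3), the errors sum to more than $\frac12e^{-4nr_0}\ge\frac12\delta^{1/3}\ge2\delta$, a contradiction. Hence $\mathfrak q_n(\delta)\ge\omega(r_0)$, and Lemma 2 gives

$$\omega(r)\le192\,\mathfrak q_n(\delta).\tag{11}$$

**Lower bound by the mean.** Take $t>\mathfrak q_n(\delta)$ and $\epsilon>\mathfrak m_n$. Build a learner on seven independent batches of size $n$.

- On each of five batches, run an algorithm whose excess risk exceeds $t$ with probability at most $1/8$.
- On the sixth, run an $(n,\epsilon)$-learner.
- On the seventh, select among the six outputs by empirical risk.

By independence, the best of the six output hypotheses has expected excess risk at most $t+8^{-5}\epsilon$. Apply Proposition 8 with $Q=\mu^{\otimes n}$, conditionally on the candidates, and note that $\log6\le2$. This shows that we have a $(7n,\epsilon')$-learner with

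$$\epsilon'=4t+4\cdot8^{-5}\epsilon+\Psi(2/n).$$

Apply Theorem 5 to this learner with $p=1/15$ and $N=n+1$. By (9),

$$\mathfrak m_n\le900(\epsilon'+5/n).$$

The coefficient of $\epsilon$ on the right is $3600\cdot8^{-5}<1/8$. Let $\epsilon\downarrow\mathfrak m_n$ and $t\downarrow\mathfrak q_n(\delta)$, and move that term to the left side. Since $2/n\le r$, (11) bounds $\omega(2/n)$. We conclude that $\mathfrak m_n\le C(\mathfrak q_n(\delta)+1/n)$. Together with (11), this is the lower bound. ∎

### A.8 Proof of Corollary 10

Put $\eta'=\eta/8$, and choose $p$ with $1/\lambda_p\le1+\eta'$. Take an $(n,(1+\eta')\epsilon)$-learner. Run the reduction with

$$N=\lfloor n'/2\rfloor,\qquad k=\lceil u/\log(1+\eta')\rceil,\qquad u=\log(3/\delta).$$

For large $C_\eta$, the condition $(1-p)N\ge2pn$ holds.

Repeat steps 1–3 of Section A.7, using the square-root bounds in Theorem 7 and Proposition 8, and applying Markov's inequality at level $(1+\eta')X$. With probability at least $1-\delta$,

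$$\mathcal E_\mu(W)\le(1+\eta')\Big(\tau+\sqrt{\tfrac{2u}{pN}}\Big)+\sqrt{\tfrac{2(u+\log k)}N}\le(1+\eta')^3\epsilon+C'_\eta\sqrt{u/N},$$

where $C'_\eta$ depends only on $\eta$. We have $(1+\eta')^3\le1+\eta/2$, and the last term is at most $\eta\epsilon/2$ once $C_\eta$ is large enough. ∎

### A.9 Proof of Corollary 11

Write $\Delta(z)=\ell(z,w)-\ell(z,w')$. Exp-concavity, together with $\log\cosh x\ge x^2/3$ for $|x|\le1/2$, gives

$$\ell\big(z,\tfrac{w+w'}2\big)\le\tfrac12\ell(z,w)+\tfrac12\ell(z,w')-\tfrac\alpha{12}\Delta(z)^2.\tag{12}$$

**The modulus.** For all $w,w'$, inequality (12) yields

$$\Lambda(\mu)-\tfrac12\mathcal L_{\mu_+}(w)-\tfrac12\mathcal L_{\mu_-}(w')\le\int\Big(-\tfrac12h\Delta-\tfrac\alpha{12}\Delta^2\Big)d\mu\le\frac3{4\alpha}\int h^2d\mu.$$

Hence $\omega(r)\le3r/(4\alpha)$.

**The mean.** We use a leave-one-out analysis of exponential weights, in the spirit of Mourtada et al. (2023). Passing to the affine hull, assume that $\mathcal W$ has nonempty interior.

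For a dataset of length $n+1$, put $\ell_i=\ell(z_i,\cdot)$ and $F=\sum_i\ell_i$. Let $\pi$ and $\pi_i$ have densities on $\mathcal W$ proportional to $e^{-\alpha F}$ and $e^{-\alpha(F-\ell_i)}$, respectively. The mean $w_i$ of $\pi_i$ is computed without $z_i$. By Jensen's inequality, and since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\ell_i(w_i)\le-\tfrac1\alpha\log\mathbb E_{\pi_i}e^{-\alpha\ell_i}=\tfrac1\alpha\log\mathbb E_\pi e^{\alpha\ell_i}\le\mathbb E_\pi\ell_i+\alpha\operatorname{Var}_\pi\ell_i.$$

Sum (12) over the dataset, with $w,w'$ drawn independently from $\pi$. This gives

$$\alpha\sum_i\operatorname{Var}_\pi\ell_i\le6(\mathbb E_\pi F-\inf F).$$

Finally, $\mathbb E_\pi F-\inf F\le d/\alpha$, as in Kalai and Vempala (2006). Indeed, $F$ is convex, so contracting $\mathcal W$ towards any $w_0$ shows that $x\mapsto x^d\int_{\mathcal W}e^{-x(F-F(w_0))}$ is nondecreasing. Its logarithmic derivative at $x=\alpha$ is $d/\alpha-\mathbb E_\pi F+F(w_0)$.

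Thus $\sum_i\ell_i(w_i)\le\inf F+7d/\alpha$, and so $\mathfrak m_n\le\mathfrak t_n\le7d/(\alpha n)$. Apply Theorem 9. ∎

### A.10 Proof of Proposition 12

The construction uses the secret-sharing scheme of Shamir (1979). Put $\eta=1/(8\kappa)$ and $\theta=\eta/28$, and choose $A$ with $\exp(-(A\theta/4)^4/2)\le\eta/2$. For an integer $M\to\infty$, set

$$m=\lceil AM^{3/4}\rceil,\qquad n=2m,\qquad\gamma=\frac{\eta\theta m}{4M},\qquad d=\kappa n+M.$$

For fixed $\kappa$, the number $\gamma$ is of order $n^{-1/3}$. Identify the field $\mathbb F$ of order $2^d$ with $\{0,1\}^d$.

A data point is $(j,x,y,v,b)$, with $1\le j\le M$, $x\in\mathbb F\setminus\{0\}$, $y,v\in\mathbb F$ and $b\in\{0,1\}$. Call $(j,x,y)$ its *share*. The loss is one minus a *gain*, and $\mathcal W$ contains three kinds of hypotheses.

- A secret $\sigma\in\mathbb F$ gains $\gamma$ if $b=\langle v,\sigma\rangle\bmod2$.
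- A tuple $f=(f_1,\dots,f_M)$ of polynomials of degree at most three, with common constant term $\sigma_f$, gains $\gamma$ if $y=f_j(x)$ and $b=\langle v,\sigma_f\rangle\bmod2$.
- A set of at most $m$ shares gains $1$ if it contains $(j,x,y)$.

In all other cases the gain is zero. In setting (i), the benchmark subclass consists of the tuples.

**The mean.** From the first $m$ points, form a list of candidates. It contains the set of observed shares. It also contains the constant term of the interpolating polynomial through any four observed shares with equal $j$ and distinct $x$.

Select from this list by empirical risk on the other $m$ points. By Proposition 8, the selection costs at most $\sqrt{2\log(m^4+1)/m}=o(\gamma)$ in expectation.

Fix $\mu$ and a tuple $f$. Call a share *valid* if $y=f_j(x)$, and *heavy* if its probability exceeds $\theta/M$. We show that, for large $M$, the expected gain of the best candidate is at least the gain of $f$ minus $\eta\gamma$.

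1. If the valid shares have mass at most $\eta$, then $f$ gains at most $\eta\gamma$.

2. If the heavy shares have mass at least $\eta/2$, then the observed set has expected gain at least $\frac\eta2(1-e^{-m\theta/M})\ge\gamma$.

3. Otherwise, the valid shares that are not heavy have mass at least $\eta/2$. For each $j$, group them greedily into cells of mass in $[\theta/M,2\theta/M)$, and group the cells into quadruples. At most $7\theta=\eta/4$ of the mass is left over in total, so there are at least $M/2$ quadruples.

   A sample of Poisson size with mean $m/2$ hits the cells independently, each with probability at least $m\theta/(4M)$. It completes no quadruple with probability at most $\exp\big(-\frac M2(m\theta/(4M))^4\big)\le\eta/2$. Its size exceeds $m$ with probability $o(1)$.

   Hence $\sigma_f$ is on the list with probability at least $1-\eta$, and it gains at least as much as $f$.

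Therefore $\mathfrak m_n\le\epsilon:=2\eta\gamma=\gamma/(4\kappa)$ for large $M$.

**The tail.** Choose $f$ uniformly at random. Let $\mu_f$ draw $j,x,v$ independently and uniformly, and set $y=f_j(x)$ and $b=\langle v,\sigma_f\rangle\bmod2$.

Consider the event that no value of $j$ occurs four or more times among $\kappa n$ points. Comparison with a sample of Poisson size with mean $2\kappa n$ shows that its probability is at least

$$\big(1-(2\kappa n/M)^4/24\big)^M-o(1).$$

For large $M$ this exceeds $2\delta$, for some $\delta\in(0,1/8]$ that depends only on $\kappa$.

On this event the shares are independent of $\sigma_f$, and the labels $b$ supply at most $\kappa n$ bits. Any algorithm thus guesses $\sigma_f$ with conditional probability at most $2^{\kappa n-d}=2^{-M}$.

A secret or tuple with the wrong constant term gains at most $\gamma/2$. A set of shares gains at most $m/(M(2^d-1))\le\gamma/2$. The tuple $f$ gains $\gamma$. Averaging over $f$, we conclude that for large $M$,

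$$\mathfrak q_{\kappa n}(\delta)\ge\gamma/2\ge\kappa\Big(\epsilon+\sqrt{\log(1/\delta)/n}\Big).$$

This proves (i).

For (ii), restrict the distributions to the family $\{\mu_f\}$. Under $\mu_f$ the tuple $f$ is optimal in all of $\mathcal W$, so both estimates remain valid with $\mathcal W$ as the benchmark. ∎
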